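# Evaporation in Coulomb Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum mean discrepancy (MMD) with a Coulomb kernel was proposed as an autoencoder regularizer because, under local search, it resembles a convex functional. We determine how far this analogy extends to stochastic gradient descent on the unbiased minibatch estimate, in latent dimension $h$. (i) With step sizes $t^{-\gamma}$ and $\gamma<(h-2)/(h-1)$, the population of codes evaporates: for every initial density and batch size, the time-averaged mass of every bounded set tends to zero. More generally, no deterministic schedule retains the codes for a flow time $S$ with fewer than order $S^{h-1}$ prior samples. (ii) These exponents are optimal. For full data batches and a rotation-invariant start, we give a necessary and sufficient condition on the step sizes for convergence to the prior. (iii) With finitely many codes, the same step sizes fail for every decreasing radial kernel that is subharmonic away from the origin.

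## 1 Introduction

A generative autoencoder is trained to reconstruct its inputs while making the distribution of its codes match a prior. When the second goal is expressed by an MMD, the kernel decides how hard the optimization is. Sansone, Tiomoko Ali and Sun [1], building on [2, 3], advocate the Coulomb kernel. Treating the codes as free variables, they use the maximum principle to exclude spurious local minima of the unbiased MMD estimate. They conclude that local search behaves much as it does on a convex functional.

The natural next step is a guarantee for stochastic gradient descent (SGD), with new prior samples at each iteration. For convex problems with bounded variance, all step sizes $t^{-\gamma}$ with $1/2<\gamma\le1$ work. The exact Coulomb gradient flow also has strong convergence guarantees [5, 6]. We show that a guarantee for SGD is possible only when

$$\gamma>\gamma_*:=\frac{h-2}{h-1}.$$

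The obstruction comes from Poisson's equation, which ties the strength of the force at short range to its weakness at long range. A prior sample that falls next to a code throws it far away, and the code then needs a very long time to return.

Our first contribution is a lower bound on the mass lost in this way, valid for arbitrary step and batch sizes. The second is a convergence theorem showing that the bound identifies the right condition. The third is a version for finitely many codes and more general kernels.

Section 2 states and proves the results, and Section 3 relates them to earlier work. Section 4 applies them to common schedules. Two technical lemmas are proved in the appendices.

## 2 Formulation and Theoretical Analysis

Let $h\ge2$, and let $p$ denote both the standard Gaussian law on $\mathbb R^h$ and its density. We write $B_r$ for the closed ball of radius $r$ about the origin, $|\cdot|$ for Lebesgue measure, and $\mathcal S_h$ for the area of the unit sphere. The Coulomb kernel $k$ solves $-\nabla^2k=\delta$, and its force is

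$$K(x)=-\nabla k(x)=\frac{x}{\mathcal S_h\|x\|^h},\qquad K(0):=0 .$$

For codes $x^1,\dots,x^N$ and prior samples $z_1,\dots,z_N$, the MMD term of [1, Eq. (2)] is, up to a term independent of the codes,

$$\frac1{N(N-1)}\sum_{i\ne j}k(x^i-x^j)-\frac2{N^2}\sum_{i,j}k(x^i-z_j).$$

As in [1, Theorem 1], we optimize this term over the codes. Absorbing the factor $2/N$ into the step size $\eta_t>0$, SGD reads

$$x^i_{t+1}=x^i_t+\frac{\eta_t}{N-1}\sum_{j\ne i}K(x^i_t-x^j_t)-\frac{\eta_t}N\sum_{j=1}^NK(x^i_t-Z_{t,j}),\tag{1}$$

where the $Z_{t,j}$ are independent with law $p$.

For the population objective, each code meets new companions at every step, drawn from the current distribution of codes. A typical code $X_t$, with law $q_t$, then follows

$$X_{t+1}=X_t+\eta_t\,(K*\mu_t)(X_t)-\frac{\eta_t}{N_t}\sum_{j=1}^{N_t}K(X_t-Z_{t,j}).\tag{2}$$

Here $\mu_t$ is a random probability measure. The estimator of [1] corresponds to $N_t=N$, with $\mu_t$ the empirical measure of $N-1$ independent draws from $q_t$. A full data batch corresponds to $\mu_t=q_t$. The numbers $\eta_t$ and $N_t$ are deterministic.

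Throughout, we write

$$\alpha=\frac h{h-1},\qquad a=\frac1{h-1}=\alpha-1=\frac\alpha h,\qquad S_T=\sum_{t=0}^{T-1}\eta_t .$$

Thus $\gamma_*=1-a$, and $S_T$ is the elapsed flow time. Positive constants $c,C$ may change from line to line, and never depend on $t$ or $T$.

### 2.1 Escape bound

**Theorem 1.** *Consider (2) and assume that*

1. *$q_0$ has a density;*
2. *$X_0$, the measures $\mu_t$ and the samples $Z_{t,j}$ are mutually independent;*
3. *$\eta_t\le\bar\eta$ for all $t$.*

*Then for every $r>0$ there are $c,R_0>0$, depending only on $h,r,\bar\eta$, such that for all $R\ge R_0$ and $T\ge1$,*

$$q_T(\mathbb R^h\setminus B_R)\ \ge\ c\sum_{t<T}q_t(B_r)\,\frac{\eta_t^{\alpha}}{N_t^{a}\,(R^h+S_T-S_t)^{a}} .\tag{3}$$

*Proof.* Given all the other variables, $K(X_t-Z_{t,1})$ has a density. Hence every $q_t$ has a density. Since $K*\mu_t$ is finite almost everywhere, (2) is well defined.

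*Step 1: ejection.* We claim that the following holds if $R_0\ge r$ is large enough. For $L\ge R_0$ and $x\in B_r$, the law of $X_{t+1}$ given $X_t=x$ dominates

$$c\,\eta_t^\alpha N_t^{-a}L^{-\alpha}\,\nu,\tag{4}$$

for some probability measure $\nu$ that vanishes on $B_{2L}$ and has density at most $1/|B_L|$.

Drop the index $t$, and call $\kappa_j=-(\eta/N)K(x-Z_j)$ the $j$-th kick. It has norm at least $L$ exactly when $Z_j$ lies in the ball $B$ of radius $(\eta/(\mathcal S_hNL))^{a}$ about $x$. For large $R_0$, this radius is at most $1$, and

$$Np(B)\le CN^{-a}(\eta/L)^\alpha\le\tfrac12 .$$

The map $z\mapsto-(\eta/N)K(x-z)$ commutes with rotations about $x$, and the preimage of $\{\|\kappa\|\ge s\}$ has volume proportional to $(\eta/(Ns))^\alpha$. It therefore sends Lebesgue measure to a constant multiple of $(\eta/N)^\alpha\|\kappa\|^{-h-\alpha}d\kappa$. Since $p\ge c$ on $B$, the density of $\kappa_j$ is at least $c(\eta/N)^\alpha L^{-h-\alpha}$ on the annulus $A=B_{4L}\setminus B_L$.

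Fix $j$, and condition on $\mu$ and on the other $N-1$ samples. With probability at least $1/2$, all these samples lie outside $B$. Now $X_{t+1}=w+\kappa_j$ with $w$ fixed, and

$$|(w+A)\setminus B_{2L}|\ge(4^h-1-2^h)|B_L|\ge|B_L| .$$

So the conditional law of $X_{t+1}$, restricted to the event $Z_j\in B$, dominates $c(\eta/N)^\alpha L^{-\alpha}$ times the uniform law on $(w+A)\setminus B_{2L}$. The $N$ events "$Z_j$ is the only sample in $B$" are disjoint. Averaging and summing over $j$ proves (4).

*Step 2: slow return.* Start a trajectory $(Y_t)$ of (2) at time $s$ from an independent point with density at most $D=1/|B_L|$, keeping the same $\mu_t$ and $Z_{t,j}$. We claim that

$$\Pr\Big\{\max_{s\le t\le T}\|Y_t-Y_s\|\ge L\Big\}\le \frac{C(S_T-S_s)}{L^h},\tag{5}$$

with $C$ depending only on $h$.

Condition on all the $\mu_t$ and $Z_{t,j}$. Then $Y_{t+1}=Y_t+\eta_tb_t(Y_t)$, where $b_t$ is the deterministic field generated by $\mu_t$ minus the empirical measure of the prior samples. Lemma 1 in Appendix A shows that such a step sends a density bounded by $D$ to a measure whose excess over $D\,dx$ has mass at most $CD\eta_t$.

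Remove this excess after each step, by killing the trajectory with the appropriate position-dependent probability. The surviving trajectories then have a density $f_t\le D$ at all times. The total probability of being killed is at most $CD(S_T-S_s)$.

For every $z$, splitting the integral at distance $L$ from $z$ gives

$$\int\|K(x-z)\|f_t(x)\,dx\le DL+\frac{L^{1-h}}{\mathcal S_h}\le CL^{1-h}.$$

Hence $\int\|b_t\|f_t\le CL^{1-h}$, and the expected distance travelled while alive is at most $CL^{1-h}(S_T-S_s)$. Markov's inequality gives (5).

*Step 3: summation.* For $t<T$, let $F_t$ be the event that $X_t\in B_r$ and $X_s\notin B_R$ for all $t<s\le T$. These events are disjoint because $R\ge r$, and each implies $X_T\notin B_R$.

Choose $L^h=C_0(R^h+S_T-S_t)$, with $C_0\ge1$ so large that the right side of (5), for $s=t+1$, is at most $1/2$. A trajectory started from $\nu$ at time $t+1$ then stays outside $B_L\supseteq B_R$ until time $T$ with probability at least $1/2$. By (4) and the Markov property,

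$$\Pr(F_t)\ge c\,q_t(B_r)\,\eta_t^\alpha N_t^{-a}(L^h)^{-a}.$$

Summing over $t$ proves (3). ∎

The assumptions say nothing about how $\mu_t$ is related to $q_t$. The bound thus holds whether the repulsion among the codes is sampled, smoothed or computed exactly. Its consequences involve the quantity

$$\mathcal E_T=\sum_{t<T}\frac{\eta_t^{\,h/(h-1)}}{(1+S_T-S_t)^{1/(h-1)}} .\tag{6}$$

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold for every $r>0$.*

1. *If $S_T\ge1$, then, with $C=C(h,r,\bar\eta)$,*
$$\frac1{S_T}\sum_{t<T}\eta_t\,q_t(B_r)\le C\Big(\frac{\sum_{t<T}N_t}{S_T^{\,h-1}}\Big)^{1/h}.$$
2. *If $N_t=N$ and $\eta_t=\eta(t+1)^{-\gamma}$ with $0\le\gamma<\gamma_*$, then*
$$\frac1T\sum_{t<T}q_t(B_r)=O(T^{\gamma-\gamma_*}).$$
*For $h=2$ and constant steps, this average is $O(1/\ln T)$.*
3. *If $N_t=N$, $\eta_t\to0$, $S_T\to\infty$ and the family $(q_t)$ is tight, then $\mathcal E_T\to0$.*

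*Proof.* Take $R=R_0$ and bound the left side of (3) by $1$. For $S_T\ge1$ this gives

$$\sum_{t<T}q_t(B_r)\,\eta_t^\alpha N_t^{-a}\le CS_T^{a}.\tag{7}$$

Since $q_t(B_r)\le q_t(B_r)^{1/\alpha}$, Hölder's inequality with exponents $\alpha$ and $h$ yields

$$\sum_{t<T}\eta_tq_t(B_r)\le(CS_T^a)^{1/\alpha}\Big(\sum_{t<T}N_t\Big)^{1/h}.$$

This is statement 1, because $a/\alpha=1/h$.

For statement 2, insert $\eta_t\ge\eta T^{-\gamma}$ and $S_T\le CT^{1-\gamma}$ into (7). The resulting exponent is $-1+\gamma\alpha+(1-\gamma)a=\gamma-\gamma_*$. For $h=2$ and constant steps, sum (3) over the final times $1,\dots,2T$. Each $q_t(B_r)$ with $t<T$ receives a coefficient of at least $c\ln T$, and the total is at most $2T$.

For statement 3, choose $r$ with $q_t(B_r)\ge1/2$ for all $t$. By (3), the terms of (6) with $S_T-S_t\ge R^h$ sum to at most $C\sup_tq_t(\mathbb R^h\setminus B_R)$. The remaining terms form a final window of indices whose starting point tends to infinity. They sum to at most $R^h$ times the largest $\eta_t^a$ in that window, which tends to zero. Let $T\to\infty$ and then $R\to\infty$. ∎

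Statement 1 is a speed limit: **keeping a fixed share of the codes near the prior for a flow time $S$ costs each code order $S^{h-1}$ prior samples**, however these are divided into batches.

### 2.2 Convergence properties

We now show that the necessary condition $\mathcal E_T\to0$ cannot be strengthened within the class of schemes (2).

**Theorem 2.** *Consider (2) and assume that*

1. *$h\ge3$, $N_t=N\ge1$ and $\mu_t=q_t$;*
2. *$q_0$ is rotation invariant and has a bounded density;*
3. *$\eta_t\to0$, $S_T\to\infty$ and $\eta_t\le\eta_*$, where $\eta_*\in(0,1]$ is the constant of Lemma 2 in Appendix B.*

*Then $q_T$ converges weakly to $p$ if and only if $\mathcal E_T\to0$.*

*Proof.* Necessity is Corollary 1(3). Suppose that $\mathcal E_T\to0$.

All the $q_t$ are rotation invariant, and by Lemma 2 their densities are uniformly bounded. It suffices to prove that $q_T(B_r)\to p(B_r)$ for each $r$. Put

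$$v(x)=|B_{\|x\|}|,\qquad Q_t(x)=q_t(B_{\|x\|}),\qquad P(x)=p(B_{\|x\|}).$$

Newton's theorem gives $K*q_t=Q_tK$ and $K*p=PK$. Moreover, $K\cdot\nabla v=1$ away from the origin.

*Step 1: one iteration.* Given $X_t=x$, the increment $\Delta=X_{t+1}-x$ has mean $\eta_t(Q_t-P)(x)K(x)$. The field $K*q_t$ is uniformly bounded, and $\Pr\{\|K(x-Z)\|>s\}\le Cs^{-\alpha}$. Hence

$$\Pr\{\|\Delta\|>s\}\le C(\eta_t/s)^\alpha\qquad\text{for all }s>0 .$$

Let $\Psi$ satisfy $\|\nabla\Psi\|\le C/\ell$ and $\|D^2\Psi\|\le C/\ell^2$. Its first-order Taylor remainder is at most $C\min\{\|\Delta\|/\ell,\|\Delta\|^2/\ell^2\}$. Since $1<\alpha<2$, integrating the tail bound gives

$$\mathbb E\,\Psi(x+\Delta)\le\Psi(x)+\eta_t(Q_t-P)(x)\,K(x)\cdot\nabla\Psi(x)+C(\eta_t/\ell)^\alpha.\tag{8}$$

Fix $v_0>\delta>0$, let $m_0=p\{v\le v_0\}$, and fix $0<\varepsilon<\min\{m_0,1-m_0\}$. Constants may now depend on these numbers. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

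*Step 2: the inner codes come in.* For $0\le t\le T$, set

$$L_t=\delta+\varepsilon(S_T-S_t),\qquad\Psi_t(x)=\chi\Big(\frac{v(x)-v_0}{L_t}\Big).$$

The derivatives of $\Psi_t$ are supported where $v\le v_0+L_t\le CL_t$. So (8) applies to $\Psi_{t+1}$ with $\ell=L_{t+1}^{1/h}$.

Write $s=(v(x)-v_0)/L_{t+1}$. A Taylor expansion in $L$, together with $s\chi'(s)\le\chi'(s)$, gives

$$\Psi_{t+1}(x)-\Psi_t(x)\le\frac{\varepsilon\eta_t\chi'(s)}{L_{t+1}}+\frac{C\eta_t^2}{L_{t+1}^2}.$$

The drift term in (8) equals $\eta_t(Q_t-P)(x)\chi'(s)/L_{t+1}$. Suppose that $Q_t(x)\le m:=m_0-\varepsilon$. Wherever $\chi'(s)\ne0$ we have $P(x)\ge m_0$, so the drift term is at most $-\varepsilon\eta_t\chi'(s)/L_{t+1}$. As $L_{t+1}\ge c(1+S_T-S_t)$, we obtain for these $x$

$$\mathbb E[\Psi_{t+1}(X_{t+1})\mid X_t=x]\le\Psi_t(x)+\frac{C\eta_t^\alpha}{(1+S_T-S_t)^{a}} .\tag{9}$$

To use an inequality that holds for only part of the mass, define

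$$H_t=\min\big\{\mathbb E[\Psi_t(X_t)\mathbf 1_A]:\ \Pr(A)=m\big\}.$$

The variable $Q_t(X_t)$ is uniform on $[0,1]$, and $\Psi_t$ is radially nondecreasing. The minimum is therefore attained at $A_t=\{Q_t(X_t)\le m\}$. Use $A_t$ as a competitor in $H_{t+1}$, apply (9), and sum over $t$:

$$H_T\le\mathbb E\,\Psi_0(X_0)+C\mathcal E_T .$$

The right side tends to zero, because $L_0\to\infty$ as $T\to\infty$. Since $\Psi_T=1$ on $\{v\ge v_0+\delta\}$, we have $H_T\ge m-q_T\{v<v_0+\delta\}$. Thus

$$\liminf_{T\to\infty}q_T\{v<v_0+\delta\}\ge m_0-\varepsilon.\tag{10}$$

*Step 3: the outer codes move out.* Now take

$$\Psi_t(x)=\chi\Big(\frac{v_0-v(x)-\varepsilon(S_T-S_t)}\delta\Big).$$

These functions are radially nonincreasing, supported in $\{v\le v_0\}$, and uniformly bounded in $C^2$. They vanish identically when $S_T-S_t\ge v_0/\varepsilon$.

With $\chi'$ evaluated at the argument of $\Psi_{t+1}$, we have $\Psi_{t+1}-\Psi_t\le\varepsilon\eta_t\chi'/\delta+C\eta_t^2$. The drift term in (8) is $-\eta_t(Q_t-P)\chi'/\delta$, which is at most $-\varepsilon\eta_t\chi'/\delta$ wherever $Q_t\ge m_0+\varepsilon$. The remaining error is $C\eta_t^\alpha$, and it occurs only when $S_T-S_{t+1}<v_0/\varepsilon$. So (9) holds whenever $Q_t(x)\ge m_0+\varepsilon$.

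Repeat the argument of Step 2 with $m=1-m_0-\varepsilon$ and $A_t=\{Q_t(X_t)\ge m_0+\varepsilon\}$. It gives

$$\liminf_{T\to\infty}q_T\{v>v_0-\delta\}\ge1-m_0-\varepsilon.\tag{11}$$

As $v_0$ is arbitrary and $\delta,\varepsilon$ are arbitrarily small, (10) and (11) prove the theorem. ∎

In the picture of charged particles, the numerator in (6) is the rate of close encounters with prior samples. The denominator selects the encounters that throw a code too far for it to return by time $T$. In this setting, **$\mathcal E_T\to0$ takes the place of the Robbins–Monro condition $\sum_t\eta_t^2<\infty$.**

### 2.3 Finitely many codes

In (1), the other codes react to an ejected code, so the independence used in Theorem 1 is lost. A convexity argument replaces it, and also covers other kernels.

**Theorem 3.** *Consider (1) with $N\ge2$ and any initial codes. Assume that*

1. *$K(x)=g(\|x\|)\,x/\|x\|$, with $g\ge0$ continuous on $(0,\infty)$;*
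2. *for some $\beta\ge0$ and $s_0>0$, the function $s^{\beta+1}g(s)$ is bounded away from zero on $(0,s_0]$ and bounded above on $[s_0,\infty)$;*
3. *$\eta_t=\eta(t+1)^{-\gamma}$ with $0\le\gamma<1$.*

*Then for every $r>0$,*

$$\frac1T\sum_{t<T}\Pr\{x^1_t,\dots,x^N_t\in B_r\}=O\Big(T^{\frac h{\beta+2}(\gamma-\gamma_\beta)}\Big),\qquad\gamma_\beta=\frac{\beta+2}h-\frac1{\beta+1}.$$

*In particular, the iterates are not tight if $\gamma<\gamma_\beta$.*

*Proof.* Let $R=(C_0S_T)^{1/(\beta+2)}$ with $C_0$ large, and take $T$ so large that $R\ge\max\{r,2s_0\}$. Let $\Omega$ be the event that all prior samples drawn before time $T$ lie in $B_{R/2}$. Since $R$ grows like a power of $T$, we have $\Pr(\Omega^c)=O(1/T)$.

Put $W_t=\sum_i(\|x^i_t\|-R)_+$. The function $(\|x\|-R)_+$ is convex, with subgradient $e(x)=\mathbf 1_{\{\|x\|>R\}}\,x/\|x\|$. Hence

$$W_{t+1}-W_t\ge\sum_ie(x^i_t)\cdot(x^i_{t+1}-x^i_t).$$

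The repulsive terms on the right add up to

$$\frac{\eta_t}{N-1}\sum_{i<j}\big(e(x^i_t)-e(x^j_t)\big)\cdot K(x^i_t-x^j_t),$$

which is nonnegative because subgradients are monotone. On $\Omega$, the attractive terms add up to at least $-C\eta_tR^{-\beta-1}$. For large $C_0$, it follows that $W$ decreases by at most $R$ over any subinterval of $[0,T]$.

Let $\tau$ be the first time at which some code lies outside $B_{3R}$. Then $W_\tau>2R$. On $\Omega$, some code therefore lies outside $B_R$ at every time from $\tau$ to $T$.

Suppose that $x^1_t\in B_r$, and condition on everything up to this step except $Z_{t,1}$. Then $x^1_{t+1}=w+\kappa$, where $w$ is fixed and $\kappa$ points from $x^1_t$ toward $Z_{t,1}$. We have both $\|\kappa\|>3R$ and $\kappa\cdot w\ge0$ when $Z_{t,1}$ lies in a suitable half-ball about $x^1_t$ of radius $c(\eta_T/R)^{1/(\beta+1)}$. So $x^1_{t+1}\notin B_{3R}$ with conditional probability at least $\theta=c(\eta_T/R)^{h/(\beta+1)}$. Consequently,

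$$1\ge\sum_{t<T}\Pr\{\tau=t+1\}\ge\theta\sum_{t<T}\Pr\{\tau>t,\ x^1_t\in B_r\}.$$

The sum in the statement is thus at most $1/\theta+T\Pr(\Omega^c)$. Substituting $R\asymp T^{(1-\gamma)/(\beta+2)}$ and $\eta_T\asymp T^{-\gamma}$ completes the proof. ∎

The Coulomb kernel has $\beta=h-2$, and then $\gamma_\beta=\gamma_*$. More generally, a decreasing radial $C^2$ kernel is subharmonic away from the origin exactly when $s^{h-1}g(s)$ is nonincreasing. Every nonconstant kernel of this kind satisfies assumption 2 with $\beta=h-2$. Hence **relaxing Poisson's equation to subharmonicity does not remove the obstruction.**

## 3 Related Work

Coulomb kernels were introduced into distribution matching by Hochreiter and Obermayer [2], and were used in softened form in Coulomb GANs [3]. The landscape theorem of [1] concerns one fixed prior sample. It therefore does not see the effect of resampling that is studied here.

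A second line of work analyzes MMD gradient flows [4]. For the Coulomb kernel, Boufadène and Vialard [5] and Chizat, Colombo, Colombo and Fernández-Real [6] prove exponential convergence on compact domains, under positivity assumptions. Lee and Ghosal [7] obtain uniform-in-time particle approximations. In these results, the mass moves in the exact potential of the target. Theorem 1 shows that, on $\mathbb R^h$, no uniform-in-time approximation survives once this potential is replaced by its unbiased minibatch estimate with fixed step and batch sizes. Random batch methods [8] sample interactions in a similar way, and recent error bounds for them concern mollified Coulomb-type forces [9].

It is known that infinite-variance noise can harm SGD and that clipping helps [10]. Under assumptions of strong convexity type, however, unclipped SGD still converges for all exponents $0<\gamma<1$ [11], and its fluctuations have been described precisely [12, 13]. In those settings the restoring force does not fade with distance. The principle that a weak potential cannot confine stable noise is known for one-dimensional Lévy flights [14]. Our setting adds a singular interaction, decreasing step sizes, and a restoring force that the codes themselves screen. We are not aware of an earlier version of the bound (3) or of the criterion in Theorem 2.

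Several ingredients are borrowed. The heavy tail of a random Coulomb field goes back to Holtsmark (see [15]). Escape through single close encounters is Hénon's mechanism for star clusters [16]. The difference estimate in Appendix A is of the type developed by Bouchut and Crippa [17]. The enclosed mass and volume are standard coordinates for radial Newtonian flows [18].

## 4 Examples

### 4.1 Power-law schedules

Let $h\ge3$, $N_t=N$ and $\eta_t=\eta(t+1)^{-\gamma}$ with $0<\gamma\le1$. We check that $\mathcal E_T\to0$ exactly when $\gamma>\gamma_*$.

If $\gamma\le\gamma_*$, then $\mathcal E_T\ge T\eta_T^\alpha(1+S_T)^{-a}\ge cT^{\gamma_*-\gamma}$, which does not tend to zero.

If $\gamma_*<\gamma<1$, the terms with $t\le T/2$ sum to at most $CT^{-(1-\gamma)a}\max\{T^{1-\gamma\alpha},\ln T\}$. The other terms sum to at most

$$CT^{-\gamma a}\int_0^{S_T}(1+s)^{-a}ds\le CT^{\gamma_*-\gamma}.$$

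Both bounds tend to zero. If $\gamma=1$, then $\sum_t\eta_t^\alpha<\infty$, and $\mathcal E_T\to0$ by dominated convergence.

The Robbins–Monro exponents $1/2<\gamma\le1$ that fail for every scheme (2) include the following.

| $h$ | $\gamma_*$ | Failing exponents |
|---|---|---|
| 4 | $2/3$ | $(1/2,\,2/3]$ |
| 8 | $6/7$ | $(1/2,\,6/7]$ |
| 64 | $62/63\approx0.984$ | $(1/2,\,62/63]$ |

For $\gamma_*<\gamma<1$ and small $\eta$, the scheme of Theorem 2 converges using $NT\asymp S_T^{1/(1-\gamma)}$ prior samples. Letting $\gamma$ decrease to $\gamma_*$ shows that the exponent $h-1$ in the speed limit is optimal.

One might expect the threshold to be $\sum_t\eta_t^\alpha<\infty$, that is, $\gamma>(h-1)/h$. It is strictly lower. When this series diverges, (4) shows that a code stays in a given ball forever with probability at most $\prod_t(1-c\eta_t^\alpha)=0$. So in the setting of Theorem 2 with $\gamma_*<\gamma\le(h-1)/h$, almost every trajectory is unbounded, although the distribution converges to the prior.

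### 4.2 Milder kernels

For the kernel $\|x\|^{-\beta}$ with $\beta>0$, Theorem 3 rules out every constant step size as soon as

$$(\beta+1)(\beta+2)>h .$$

Stability with constant steps thus requires $\beta<\sqrt h$, whereas Poisson's equation requires $\beta=h-2$. This does not conflict with the CelebA experiments of [1], which use $\beta=2$. For that value, the obstruction applies only when $h<12$.

## 5 Conclusions

We have shown (i) that unbiased SGD on the Coulomb MMD cannot converge with steps $t^{-\gamma}$ unless $\gamma>(h-2)/(h-1)$, (ii) that this exponent is attained, and (iii) that the obstruction persists for finitely many codes and for subharmonic kernels.

The lower bounds cover the estimator of [1]. The matching convergence theorem is proved only for full data batches and a rotation-invariant start. With sampled repulsion, encounters between codes cause further ejections, and we have not shown that the threshold stays the same. For finitely many codes, we prove the loss of at least one code, not of all of them. All the results concern plain SGD on free codes. They do not cover parametric encoders, clipped or normalized updates such as Adam, or an attraction that is softened or integrated exactly.

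## A Compression in one gradient step

**Lemma 1.** *Let $\mu$ be a probability measure and $\zeta$ a finitely supported probability measure. Put $b=K*(\mu-\zeta)$ and $\Phi(x)=x+\eta b(x)$, with $\eta>0$. If $f$ is integrable and $0\le f\le D$, then the positive part of the measure $\Phi_\#(f\,dx)-D\,dx$ has mass at most $CD\eta$, where $C$ depends only on $h$.*

*Proof.* The mass in question is

$$\sup\Big\{\int(\varphi\circ\Phi)f-D\int\varphi:\ \varphi\in C_c(\mathbb R^h),\ 0\le\varphi\le1\Big\}.$$

It is therefore lower semicontinuous under almost-everywhere convergence of $\Phi$. Replace $\mu-\zeta$ by its convolution $\sigma$ with a smooth probability density supported in $B_\varepsilon$. As $\varepsilon\to0$, the fields $K*\sigma$ converge almost everywhere to $b$. Also $|\{\sigma<0\}|\to0$, because $\zeta$ is finitely supported. So it suffices to prove the bound $CD\eta+D|\{\sigma<0\}|$ for $b=K*\sigma$, where $\sigma$ is smooth and $\|\sigma\|_1\le2$.

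Let $\mathcal M\sigma$ be the Hardy–Littlewood maximal function, and let

$$\mathcal T\sigma(x)=\sup_{s>0}\Big\|\int_{\|x-z\|>s}\nabla K(x-z)\,\sigma(z)\,dz\Big\| .$$

The entries of $\nabla K$ are smooth away from the origin, homogeneous of degree $-h$, and of mean zero on spheres. The weak $(1,1)$ inequalities for maximal functions and maximal singular integrals [19, Chapters I and II] give, for $U=\mathcal M\sigma+\mathcal T\sigma$,

$$|\{U>\lambda\}|\le C/\lambda,\qquad\text{and hence}\qquad\int_{\{U\le\lambda\}}U^2\le C\lambda.\tag{12}$$

Fix $x\ne y$, put $d=\|x-y\|$, and split the integral defining $b(y)-b(x)$ at $\|z-x\|=2d$. Summing over dyadic shells bounds the inner part by $Cd(\mathcal M\sigma(x)+\mathcal M\sigma(y))$. In the outer part,

$$K(y-z)-K(x-z)=\nabla K(x-z)(y-x)+O\big(d^2\|x-z\|^{-h-1}\big),$$

so that part is at most $d\,\mathcal T\sigma(x)+Cd\,\mathcal M\sigma(x)$. Thus

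$$\|b(x)-b(y)\|\le C\|x-y\|\,\big(U(x)+U(y)\big).\tag{13}$$

Moreover, $\nabla b=\mathrm{p.v.}\,\nabla K*\sigma+(\sigma/h)I$. Hence $\|\nabla b\|\le CU$ and $\operatorname{div}b=\sigma$.

Let $G=\{U\le c/\eta,\ \sigma\ge0\}$, with $c$ small. By (13), $\Phi$ is injective on $G$. On the same set,

$$\det\nabla\Phi\ge1+\eta\sigma-C\eta^2U^2\ge1-C\eta^2U^2\ge\tfrac12 .$$

So $\Phi$ sends $\tilde f=(1-C\eta^2U^2)\mathbf 1_Gf$ to a density bounded by $D$. The excess is at most $\int(f-\tilde f)$, and by (12),

$$\int(f-\tilde f)\le D|G^c|+CD\eta^2\int_GU^2\le CD\eta+D|\{\sigma<0\}| .\qquad∎$$

## B Uniform bound on the density

**Lemma 2.** *Under assumptions 1 and 2 of Theorem 2, there are $D<\infty$ and $\eta_*\in(0,1]$, depending only on $h$, $N$ and the bound on the initial density, such that every $q_t$ has density at most $D$ whenever $\sup_t\eta_t\le\eta_*$.*

*Proof.* Suppose that $q_t$ has density $\rho\le D$. Write $\eta=\eta_t$ and $b=K*q_t=Q_tK$. Since $Q_t(x)\le CD\|x\|^h$ and $\|\nabla Q_t(x)\|\le CD\|x\|^{h-1}$, the field $b$ is $CD$-Lipschitz, with $C=C(h)$. Its divergence is $\rho$.

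If $\eta D$ is small enough in terms of $h$, then $\Phi(x)=x+\eta b(x)$ is a bi-Lipschitz bijection with a $2$-Lipschitz inverse. Its Jacobian satisfies $J\ge1+\eta\rho-C\eta^2D^2$, so

$$\frac\rho J\le\frac D{1+\eta D/2}.\tag{14}$$

Use the variables $u_j=X_t-Z_{t,j}$. For fixed $u=(u_1,\dots,u_N)$, the update is $\Phi$ followed by a translation. The density of $q_{t+1}$ at $y$ is therefore

$$\int\frac{\rho(x_u)}{J(x_u)}\prod_{j}p(x_u-u_j)\,du,\qquad x_u=\Phi^{-1}\Big(y+\frac\eta N\sum_jK(u_j)\Big).\tag{15}$$

We claim that

$$\int\prod_jp(x_u-u_j)\,du\le1+C_1\eta,\qquad C_1=C_1(h,N).\tag{16}$$

Let $\bar p(z)=\sup_{\|w\|\le2}(p+\|\nabla p\|)(z+w)$, which is bounded and integrable. Call $u_j$ *near* if $\eta\|K(u_j)\|>1$. The near values form a set of volume $C\eta^\alpha$.

Once the near coordinates are fixed, $x_u$ stays within distance $2$ of a fixed point. Each remaining factor then integrates to at most $\int\bar p$. So the region with at least one near coordinate contributes at most $C\eta^\alpha\le C\eta$ to (16).

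If no coordinate is near, put $x_*=\Phi^{-1}(y)$. Then $\|x_u-x_*\|\le\frac{2\eta}N\sum_j\|K(u_j)\|\le2$. By the mean value theorem, the integrand in (16) is at most

$$\prod_jp(x_*-u_j)+C\eta\sum_i\|K(u_i)\|\prod_j\bar p(x_*-u_j).$$

The first term integrates to $1$. The second integrates to at most $C\eta$, uniformly in $x_*$, because $\|K\|$ is integrable on $B_1$ and bounded outside it. This proves (16).

By (14)–(16), the new density is at most $D(1+C_1\eta)/(1+\eta D/2)$. Choose $D$ to be at least $2C_1$ and at least the supremum of the initial density. Then choose $\eta_*$ so that $\eta_*D$ is small enough. The bound $D$ is preserved at every step. ∎
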